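# Minimax Rates for Regression With Many Features Missing at Random Through Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wong, Zeng, and Lin (2023) studied regression on $p$ incompletely observed features that follow a latent factor model, with $p$ growing more slowly than the fifth root of the sample size $n$. We ask how far any method can go. We consider a normal linear outcome and two types of features. One type is missing at random, under an unknown mechanism whose complete-case probability is bounded away from zero. The other is always observed, has weak and diffuse loadings, and has no direct effect on the outcome. Let $p\asymp n^{\kappa}$. The minimax root-mean-square error of the loadings is of order $p^{3/2}/n^2$ for $1<\kappa<4/3$. With at least two factors, the minimax error of one regression coefficient is of order $p/n^{3/2}$ for $1<\kappa<3/2$, even if all other coefficients are known to be zero. At and beyond the respective upper limits, no polynomial rate is attainable. If the mechanism is known, both errors can be made $O_p(n^{-1/2})$ for every $p\ge n$.

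**Key words and phrases:** Factor models, Fisher information, Minimax lower bound, Missing at random, Multi-modality data, Weak factors

## 1. Introduction

Studies that combine several assays rarely apply all of them to every subject. An inexpensive platform may be run on a whole cohort and an expensive one on a subset, with membership in the subset depending on the outcome and on the inexpensive measurements. The expensive features are then missing at random (MAR), and a likelihood analysis needs no model for the selection.

Wong, Zeng, and Lin (2023), hereafter WZL, linked the platforms through a latent factor model and maximized a penalized likelihood. They proved estimation and selection consistency when $p=O(n^\kappa)$ with $\kappa<1/5$. Their Remark 4 asks whether their rates can be improved, and their Remark 5 attributes the small admissible dimension to difficulties in the analysis. Complete-data theory suggests that there is much room. Loadings can be estimated with error $n^{-1/2}$ per feature whatever the ratio $p/n$ (Bai and Li, 2012), and sparse regression attains oracle rates with exponentially many features (Fan and Lv, 2011).

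Existing results do not tell us whether these benchmarks survive under MAR. The factor-model theory of Zhu, Wang, and Samworth (2022) and Xiong and Pelger (2023) does not let missingness depend on the factors, and the minimax regression theory of Risebrow and Berrett (2026) concerns missingness that is unrelated to the data. Robins and Ritov (1997) showed that ignoring a selection mechanism can be costly in a nonparametric model. Celentano and Wainwright (2023) and Chen, Liu, and Mukherjee (2024) obtained positive results for normal covariates and generalized linear mechanisms when $p$ is proportional to $n$. Ma et al. (2024) found logarithmic rates in normal models, but for data missing not at random.

The closest work technically concerns explained variance in dense regression (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant estimated a sequence of moments with errors of order $p^{1/2}/n$, $p/n^{3/2}$, $p^{3/2}/n^2$, and so on. The last two papers also give lower bounds for an unknown design covariance. Those bounds concern a fixed accuracy, a dense coefficient vector, and an unstructured covariance matrix.

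We show that both complete-data benchmarks fail in the WZL model, and we determine by how much. The following rates hold for $p\asymp n^\kappa$, $\kappa>1$, in a submodel with a normal linear outcome, in which the always-observed features have weak, diffuse loadings and zero regression coefficients.

| Target | Known mechanism | Minimax rate, unknown mechanism | No polynomial rate |
|---|---|---|---|
| Loadings, per feature | $O_p(n^{-1/2})$ | $p^{3/2}/n^2$ for $\kappa<4/3$ | $\kappa\ge4/3$ |
| One coefficient (two or more factors) | $O_p(n^{-1/2})$ | $p/n^{3/2}$ for $\kappa<3/2$ | $\kappa\ge3/2$ |

The lower bounds hold when there is a single active feature whose identity is known. Polynomial growth of $p$ is therefore necessary for a uniform polynomial rate in the WZL model, and sparsity does not remove this requirement.

We borrow three ideas. The estimators use products of sample moments, as in Kong and Valiant (2018). The lower bounds match low-order moments along randomly chosen directions, as in the explained-variance literature. The mechanisms are truncated ratios of normal densities, as in Ma et al. (2024). The main new step is a sharp bound on the Fisher information of the resulting nonnormal mixture. Its proof adds one subject at a time, in the manner of the cavity method (Talagrand, 2011).

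Section 2 gives the model, and Section 3 constructs the estimators. Section 4 states the lower and upper bounds, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Model, missing-data mechanism, and loss

Let $Y$ be an outcome, $X$ a covariate vector of fixed dimension, and $S^{(1)},S^{(2)}$ two types of features, each of dimension $p/2$. Write $S=(S_1,\dots,S_p)^{\mathrm T}$ for the stacked vector. The model is
$$
S=\Gamma X+\Psi U+\epsilon,\qquad Y=\alpha^{\mathrm T}X+\beta^{\mathrm T}S^{(1)}+e ,
$$
where $X$, $U\sim N(0,I_r)$, $\epsilon\sim N(0,\Sigma)$, and $e\sim N(0,\xi)$ are independent, $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$, and $r$ is fixed and known. This is the WZL model with $K=2$, $r$ common factors, no type-specific factors, and zero coefficients for the second type. Superscripts $(1)$ and $(2)$ denote the blocks belonging to the two types, and $\psi_j^{\mathrm T}$ is the $j$th row of $\Psi$.

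The variables $(Y,X,S^{(2)})$ are observed for each of $n$ independent subjects. Components of $S^{(1)}$ may be missing in any pattern, with probabilities that depend only on $(Y,X,S^{(2)})$. Let $M$ indicate a complete case, and let $\pi=P(M=1\mid Y,X,S^{(2)})$.

We use $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The loss for the loadings is
$$
d(\widehat\Psi,\Psi)=p^{-1/2}\min_{O^{\mathrm T}O=I_r}\|\widehat\Psi O-\Psi\| .
$$
A lower bound for this loss holds under any identifiability constraint.

## 3. Computation of the moment estimators

The complete cases reveal the column space of $\Psi$, but selection distorts the covariance matrix of their factors. We recover that matrix from the always-observed features.

Divide the subjects into groups of size $\dim(X)+2$, and divide the groups into six equal batches, discarding any remainder. Call a group complete if all its members are complete. In each group, choose a unit vector that is a function of the group's $X$ matrix and is orthogonal to its columns. A superscript $\circ$ denotes the corresponding linear combination of the members' variables. A superscript $*$ denotes the same operation with $(X,Y)$ in place of $X$.

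- From the complete groups of batch 1, let $\Phi$ contain the $r$ leading right singular vectors of the matrix with rows $S^{(1)*}$. Put $F=p^{-1/2}\Phi^{\mathrm T}S^{(1)}$.
- From batch 2, let $\widehat D$ be the diagonal part of the average of $S^{(2)\circ}S^{(2)\circ\mathrm T}$. Put $\widehat Z=\widehat D^{-1/2}S^{(2)}$.
- Let $\widehat w_1$ and $\widehat w_2$ be the averages of $\widehat Z^*F^{*\mathrm T}$ over the complete groups of batches 3 and 4, respectively.
- Let $\widehat K$ and $\widehat J_0$ be the averages of $\widehat Z^*\widehat Z^{*\mathrm T}$ and $F^*F^{*\mathrm T}$ over the complete groups of batch 5.
- Let $\widehat\Omega$, $\widehat u$, and $\widehat v$ be the averages of $\widehat Z^\circ\widehat Z^{\circ\mathrm T}$, $\widehat Z^\circ Y^\circ$, and $(Y^\circ)^2$ over all groups of batch 6.

Define
$$
\widehat h=\widehat w_1^{\mathrm T}\widehat u,\quad \widehat J_1=\widehat w_1^{\mathrm T}\widehat w_2,\quad \widehat J_2=\widehat w_1^{\mathrm T}(\widehat\Omega-I)\widehat w_2,\quad \widehat J_3=\widehat w_1^{\mathrm T}\widehat K(\widehat\Omega-I)\widehat w_2 .
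$$
Let $\Lambda=p^{-1/2}\Phi^{\mathrm T}\Psi^{(1)}$ and $\tau^2=\mathrm{Var}(Y\mid X,U)$. Appendix A.3 shows that the population counterparts satisfy
$$
\tau^2=v-h^{\mathrm T}J_2^{-1}h,\qquad \Lambda\Lambda^{\mathrm T}=\Delta J_2^{-1}\Delta^{\mathrm T},\qquad \Delta=J_0J_1^{-1}J_3-J_2 . \tag{3.1}
$$
Substitution gives $\widehat\tau^2$ and, after symmetrization, an estimator of $\Lambda\Lambda^{\mathrm T}$. Let $\widehat\Lambda$ be the symmetric square root of the latter, and set $\widehat\Psi^{(1)}=p^{1/2}\Phi\widehat\Lambda$ and $\widehat\Psi^{(2)}=0$.

For $j\le p/2$, regress $S_j^\circ$ on $(Y^\circ,F^\circ)$ over the complete groups of batch 5. With $\widehat\theta_j$ the coefficient of $Y^\circ$ and $\widehat s_j^2$ the residual mean square, set
$$
\widehat\beta_j=\widehat\tau^2\widehat\theta_j/(\widehat s_j^2+\widehat\tau^2\widehat\theta_j^2).
$$
An estimator is set to zero if a required inverse or square root does not exist.

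## 4. Minimax rates of convergence

Let $\mathcal P$ be the set of laws in Section 2 that satisfy the following conditions, for a fixed constant $C_0$.

(A1) $\xi\ge C_0^{-1}$ and $\mathrm{Var}(Y\mid X)\le C_0$.

(A2) $\pi\ge C_0^{-1}$.

(A3) For all $j$, $\|\psi_j\|\le C_0$ and $C_0^{-1}\le\sigma_j^2\le C_0$. The eigenvalues of $p^{-1}\Psi^{(1)\mathrm T}\Psi^{(1)}$ and of $\Psi^{(2)\mathrm T}\Psi^{(2)}$ are at least $C_0^{-1}$.

(A4) $\|\Psi^{(2)}\|\le C_0$, and $\|\psi_j\|^2\le C_0n^{-1/2}$ for $j>p/2$.

**Remark 1.** Conditions (A2) and (A3) correspond to conditions (C2) and (C5) of WZL. Their (C5) makes the factors pervasive among all the features, but requires only a constant eigenvalue bound within each type. Condition (A4) picks out the weak case that this allows. We do not impose their conditions on initial estimators, tuning, and likelihood derivatives, some of which restrict $\kappa$ directly.

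**Theorem 1.** *Let $C_0$ be sufficiently large, depending only on $r$, and let $p\ge n\log^4n$. There is a constant $c>0$ such that, for all large $n$,*

1. $\displaystyle \inf_{\widehat\Psi}\sup_{P\in\mathcal P}P\Big\{d(\widehat\Psi,\Psi)\ge c\min\Big(\frac{p^{3/2}}{n^2},\frac1{\log^4n}\Big)\Big\}\ge\frac13$; *and*
2. *if $r\ge2$,* $\displaystyle \inf_{\widehat\beta_1}\sup_{P\in\mathcal P}P\Big\{|\widehat\beta_1-\beta_1|\ge c\min\Big(\frac{p}{n^{3/2}},\frac1{\log^2n}\Big)\Big\}\ge\frac13$.

*The infima are over all estimators. Both bounds remain valid if it is known that $X=1$, $\alpha=0$, $\Gamma=0$, $\beta_j=0$ for $j>1$, $0.3\le\pi\le0.9$, and $S^{(1)}$ is either fully observed or fully missing.*

**Theorem 2.** *Let $p\ge n$. Uniformly over $\mathcal P$, the estimators of Section 3 satisfy*

1. $d(\widehat\Psi,\Psi)=O_p(p^{3/2}/n^2)$ *if $p=o(n^{4/3})$; and*
2. $\widehat\beta_j-\beta_j=O_p(p/n^{3/2})$ *for each $j$, if $p=o(n^{3/2})$.*

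*If $\pi$ is known, there are estimators for which both errors are $O_p(n^{-1/2})$, with no upper limit on $p$.*

**Remark 2.** For $p\asymp n^\kappa$, the two theorems match up to constants in the ranges given in Section 1. The exponents can be read from (3.1). The moment $J_l$ is estimated with error $n^{-1/2}(p/n)^{l/2}$. A regression coefficient uses $J_2$, and the loadings use $J_3$. Theorem 1 shows that no other statistic does better.

**Remark 3.** The penalized likelihood of WZL does not involve $\pi$. It is therefore subject to Theorem 1 even when the investigator designed the mechanism, and it cannot have a uniform root-$n$ oracle property when $p\ge n\log^4n$ and $r\geq2$. This is the phenomenon of Robins and Ritov (1997), here in a correctly specified normal factor model with one active feature.

**Remark 4.** Display (A.12) shows that the column space of the loadings is estimated at the complete-data rate for all $p\ge n$. The loss occurs in the $r\times r$ matrix $\Lambda\Lambda^{\mathrm T}$, and hence along the column space. These are the directions in which WZL obtained their slower rate.

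## 5. Discussion

We have found the exact polynomial cost of an unknown MAR mechanism in a submodel of WZL. The lower bounds apply to every larger model. The upper bounds use (A4), the normal linear outcome, the zero coefficients of $S^{(2)}$, and the absence of type-specific factors, so the rates in the full model could be slower.

Several questions remain. We have not analyzed the penalized estimator itself, and our theorems do not cover $p<n$. For $\kappa\ge4/3$ and $\kappa\ge3/2$, respectively, Theorem 1 excludes polynomial rates but not consistency, and we do not claim that its powers of $\log n$ are sharp. Finally, when $r=1$, we have only an upper bound for the regression coefficients.

## Appendix A: Technical details

In Sections A.1 and A.2, $n$ is large, and all constants, including those in $\lesssim$, depend only on $r$. A dot denotes a derivative with respect to $t$. We write $\phi(\cdot;\mu,\Omega)$ for a normal density and $\gamma$ for a standard normal law. Symbols introduced in these two sections are separate from those of Section 3.

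### A.1 The least favorable models

Choose, in this order, a small $\eta$, a small $\nu$, a large $C_1$, and a small $c_0$. Put
$$
k=r+1,\qquad \varepsilon=c_0/\log n,\qquad N=\nu\,\mathrm{diag}(1,1/2,\dots,1/r),\qquad V_0=(N,0)^{\mathrm T}\in\mathbb R^{k\times r}.
$$
A *path* consists of a fixed $a\in\mathbb R^r$ with $\|a\|\le1$ and a smooth family of symmetric $k\times k$ matrices $A=A_t$, $0\le t\le\varepsilon$. We require $\|A-I\|\le C\varepsilon$ and $\|\dot A\|\le C$, with $C$ free of $c_0$. Partition $A$ into blocks $A_{11}$, $A_{12}$, and $A_{22}$, where $A_{11}$ is $r\times r$. Let
$$
V=AV_0,\qquad B=I+V_0^{\mathrm T}(A-A^2)V_0=I+N(A_{11}-A_{11}^2-A_{12}A_{12}^{\mathrm T})N .
$$

*The population.* Let $q\le p/2$, and let $W$ be a $q\times k$ matrix with orthonormal columns. Generate
$$
Y\sim N(0,1),\qquad F\mid Y\sim N(B^{-1}aY,B^{-1}),\qquad Z\mid Y,F\sim N(WVF,I_q).
$$
Form $S^{(2)}$ by appending independent standard normal variables to $Z$. Given all these variables, the components of $S^{(1)}$ are independent normal with unit variance. The mean of $S_1$ is $Y+a^{\mathrm T}F$, and the means of $S_2,S_3,\dots,S_{p/2}$ run cyclically through $F_1,\dots,F_r$.

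The terms of the joint log density that contain $Y$ are $YS_1-(2+a^{\mathrm T}B^{-1}a)Y^2/2$. Given $F$, the features are independent normal with means linear in $F$. Thus the model of Section 2 holds with $U=\mathrm{Cov}(F)^{-1/2}F$ and
$$
\beta_1=\xi=(2+a^{\mathrm T}B^{-1}a)^{-1},\qquad \beta_j=0\quad(j>1). \tag{A.1}
$$
Conditions (A1) and (A3) hold. Condition (A4) holds if every row of $W$ has squared norm at most $n^{-1/2}$.

*The mechanism.* Let $z=W^{\mathrm T}Z$ and
$$
Q=\tfrac12\{z^{\mathrm T}(I-A)z+a^{\mathrm T}(B^{-1}-I)aY^2+\log(\det A/\det B)\}.
$$
Expanding the exponents and using $B+V^{\mathrm T}V=I+V_0^{\mathrm T}AV_0$ gives
$$
e^Q\phi(F;B^{-1}aY,B^{-1})\,\phi(z;VF,I)=\phi(F;aY,I)\,\phi(z;V_0F,A^{-1}). \tag{A.2}
$$
Take a smooth $\chi$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Set
$$
\widetilde Q=Q\,\chi\{(Y^2+\|z\|^2)/(C_1\log n)\},\qquad \pi=e^{\widetilde Q}/2 ,
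$$
and let $S^{(1)}$ be entirely missing when $M=0$. For small $c_0$, we have $|\widetilde Q|\le1/2$, so this is a MAR mechanism with $0.3\le\pi\le0.9$. Also, $\|\nabla_z\widetilde Q\|\lesssim\varepsilon\min(\|z\|,\log^{1/2}n)$ and $\|\nabla_z^2\widetilde Q\|\lesssim\varepsilon$.

*A more informative experiment.* Let $L=(Y,M,MF)$. The observed data can be generated from $(L,Z)$ by a randomization that does not depend on $(t,W)$, so we may suppose that $(L,Z)$ is observed.

Let $\mu$ be the law of $L$ when $Y\sim N(0,1)$, $F\mid Y\sim N(aY,I)$, and $M$ is an independent fair coin. The density of $(L,Z)$ relative to $\mu\otimes\gamma$ is $\ell(L,W^{\mathrm T}Z)$, where
$$
\ell(L,z)\,\phi(z;0,I)=\begin{cases}e^{\widetilde Q}\,\phi(z;VF,I)\,\phi(F;B^{-1}aY,B^{-1})/\phi(F;aY,I),&M=1,\\ (2-e^{\widetilde Q})\,\phi(z;VB^{-1}aY,\,I+VB^{-1}V^{\mathrm T}),&M=0.\end{cases}
$$
Here $V=O(\nu)$, and the last row of $V$ is $O(\varepsilon)$. With $\zeta=1+\|L\|+\|z\|$, it follows for small $\nu$ that
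$$
\begin{gathered}
|\log\ell|\le2+\eta(\|L\|^2+\|z\|^2),\qquad \|\nabla_z\log\ell\|\le\eta\zeta,\qquad\|\nabla_z^2\log\ell\|\le\eta,\\
|\partial_{z_k}\log\ell|\lesssim\varepsilon\zeta,\qquad|\partial_t\log\ell|\lesssim\zeta^2 .
\end{gathered}\tag{A.3}
$$

Define $\|f\|_*^2=\int\|f\|^2e^{\eta\|L\|^2}\,d\mu\,d\gamma$. Let $\ell^0$ be $\ell$ with $Q$ in place of $\widetilde Q$. The two functions agree when $Y^2+\|z\|^2\le C_1\log n$, and they and their $t$-derivatives are bounded by $C\exp\{2\eta(\|L\|^2+\|z\|^2)\}$. For large $C_1$, therefore,
$$
\|\zeta(\ell-\ell^0)\|_*+\|\zeta(\dot\ell-\dot\ell^0)\|_*\le1/n. \tag{A.4}
$$
By (A.2), for fixed $L$ the signed measure $\ell^0d\gamma$ equals
$$
\begin{cases}N(V_0F,A^{-1}),&M=1,\\ 2N(VB^{-1}aY,I+VB^{-1}V^{\mathrm T})-N(V_0aY,A^{-1}+V_0V_0^{\mathrm T}),&M=0.\end{cases}\tag{A.5}
$$
For a polynomial $g(z)$, write $[g]=\int g\ell^0d\gamma$. This is a function of $L$, and its order is measured in $\|\cdot\|_*$. On every path, $[1]=1$, $[z_k]=O(\varepsilon)$, and $[z_iz_k]=O(\varepsilon)$ for $i\le r$.

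*The first path.* Let $e_i$ denote the coordinate vectors. Take $a=0$, $x=1+\varepsilon^2(1+t)$, and
$$
A_{11}=\mathrm{diag}(x,1,\dots,1),\qquad A_{12}=ye_1,\qquad A_{22}=y^2/(x-1).
$$
Then $B=\mathrm{diag}(B_1,1,\dots,1)$ with $B_1=1+\nu^2(x-x^2-y^2)$. Determine $y>0$ by requiring that $y=\varepsilon$ at $t=0$ and that $B_1/x^2$ be constant. This makes $y^2$ a quadratic in $x$ with bounded coefficients. Hence $\dot y=O(\varepsilon)$, $A_{22}=1+O(t)$, and $\dot A_{22}=O(1)$, so we have a path.

The leading $r\times r$ block of $A^{-1}$ is $I$, and that of $VB^{-1}V^{\mathrm T}$ is constant. Their off-diagonal blocks are $-(y/A_{22})e_1$ and $(\nu^2xy/B_1)e_1$. By (A.5),
$$
[z_k]=0,\qquad\partial_t[z_iz_k]=O(\varepsilon)\ \ (i\le r),\qquad\partial_t[g]=0\ \text{ for every polynomial } g(z_1,\dots,z_r). \tag{P1}
$$
Since $\mathrm{Var}(F_1)=1/B_1$ is proportional to $x^{-2}$, the value of $p^{-1/2}\|\Psi^{(1)}\|$ changes by at least $c\varepsilon^2t$ between $0$ and $t$.

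*The second path* ($r\ge2$). Let $u=(e_1+e_2)/\sqrt2$, $g=(N^{-2}-\varepsilon^2I)u$, and $a=Ng/\|Ng\|$. Let $y$ start at $u$ and move at speed $\varepsilon$ along the ellipse
$$
y^{\mathrm T}N^{-2}y+(u-g)^{\mathrm T}y=1+\varepsilon^2
$$
in the plane of $e_1$ and $e_2$. Put
$$
A_{11}=I-\frac{yy^{\mathrm T}}{\|y\|^2}+\frac{uu^{\mathrm T}}{u^{\mathrm T}y},\qquad A_{12}=\frac{N^{-2}y+u-A_{11}u-g}{\varepsilon},\qquad A_{22}=1 .
$$
At $t=0$, $A_{11}=I$ and $A_{12}=\varepsilon u$. Moreover, $\dot A_{11}=O(\varepsilon)$ and $\dot A_{12}=O(1)$, so we have a path.

By construction $A_{11}y=u$, and the equation of the ellipse gives $A_{12}^{\mathrm T}y=\varepsilon$. Hence $N^{-1}BN^{-1}y=N^{-2}y+u-A_{11}u-\varepsilon A_{12}=g$, and
$$
VB^{-1}a=(u^{\mathrm T},\varepsilon)^{\mathrm T}/\|Ng\|,\qquad a^{\mathrm T}B^{-1}a=g^{\mathrm T}y/\|Ng\|^2 .
$$
The first of these is constant. The matrix $B$ and the leading blocks of $A^{-1}$ and $V$ have derivatives $O(\varepsilon)$. By (A.5),
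$$
\partial_t[z]=0,\qquad\partial_t[z_iz_j]=O(\varepsilon)\ \ (i,j\le r). \tag{P2}
$$
The normal to the ellipse at $u$ is $g+(1+2\varepsilon^2)u$. Its angle with $g$ is bounded away from zero, because $u$ is not an eigenvector of $N$. Thus $|g^{\mathrm T}\dot y|\ge c\varepsilon$ on $[0,\varepsilon]$. By (A.1), $\beta_1$ changes by at least $c\varepsilon t$ between $0$ and $t$.

### A.2 An information bound and the proof of Theorem 1

Give $W$ the uniform distribution. Let $I_n(t)$ be the Fisher information about $t$ in the resulting mixture law of $(L_i,Z_i)_{i\le n}$.

**Lemma 1.** *Suppose that $(n\log^4n)/2\le q\le n^{3/2}$. Put $\delta=n/q$ and $\varrho=nq^{-3/2}$. Uniformly in $t$, $I_n(t)\lesssim n(\varepsilon^4\delta^3+\varrho)$ on the first path, and $I_n(t)\lesssim n(\varepsilon^2\delta^2+\varrho)$ on the second path.*

We use the Bakry–Émery criterion in the following form. On a compact connected Riemannian manifold, if $\mathrm{Ric}-\mathrm{Hess}\,H\ge\lambda>0$, then the probability measure with density proportional to $e^H$ satisfies the Poincaré inequality $\mathrm{Var}(f)\le\lambda^{-1}\mathrm E\|\nabla f\|^2$. In addition, under this measure and its products, centered 1-Lipschitz functions are sub-Gaussian with variance parameter $\lambda^{-1}$. The group $SO(q)$ with the Frobenius metric has $\mathrm{Ric}=(q-2)/4$. See Anderson, Guionnet, and Zeitouni (2010, Section 4.4 and Appendix F).

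*Proof of Lemma 1.* Note that $\delta\lesssim\varepsilon^4$ and $n^{-2}\le q^{-1}\le\varrho$.

**Step 1: The posterior distribution.** Let $\langle\cdot\rangle$ denote posterior expectation over $W$, given $j\le n$ subjects. Let $\mathbf Z$ be the matrix with rows $Z_i^{\mathrm T}$, and put
$$
z_i=W^{\mathrm T}Z_i,\quad H=\sum_{i\le j}\log\ell(L_i,z_i),\quad T=\dot H-\langle\dot H\rangle,\quad m=\langle W\rangle .
$$
Then $\dot m=\langle TW\rangle$. Given $W$, the summands of $\dot H$ are independent and centered, so $\mathrm E\langle T^2\rangle\lesssim n$. Subscripts on $W$ and $m$ denote columns.

Let $\mathcal G$ be the event that the eigenvalues of $\mathbf Z\mathbf Z^{\mathrm T}$ lie in $[q/2,2q]$ and that $\sum_i(\|L_i\|^2+\langle\|z_i\|^2\rangle)\le Cn$. The pairs $(L_i,z_i)$ are independent and sub-Gaussian. Also, $\mathbf Z\mathbf Z^{\mathrm T}$ is the Gram matrix of the $z_i$ plus a Wishart matrix with $q-k$ degrees of freedom. Standard tail bounds, with Jensen's inequality for the posterior average, give $P(\mathcal G^c)\lesssim e^{-cn}$. In the rest of this step and in Step 2, we work on $\mathcal G$.

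Regard $W$ as the first $k$ columns of an element of $SO(q)$. Along a unit-speed geodesic, it moves as $e^{sD}W$, with $D$ skew-symmetric and $\|D\|=1$. The matrices $\mathbf ZDW$ and $\mathbf ZD^2W$ have squared norm at most $2q$, and $\sum_i\|z_i\|^2\le2kq$. By (A.3),
$$
|\partial_s^2H|\le2\eta q+\eta(2q)^{1/2}\Big(\sum_i\zeta_i^2\Big)^{1/2}\le\{2+3(2k)^{1/2}\}\eta q .
$$
For small $\eta$, the posterior therefore satisfies the Bakry–Émery criterion with $\lambda=q/8$.

The posterior is invariant under orthogonal maps that fix every $Z_i$. Hence $m=\mathbf Z^{\mathrm T}(\mathbf Z\mathbf Z^{\mathrm T})^{-1}\langle\mathbf ZW\rangle$, and
$$
\|m_l\|^2\le\frac2q\sum_{i\le j}\langle z_{il}\rangle^2,\qquad\|\dot m_l\|^2\le\frac2q\sum_{i\le j}(\partial_t\langle z_{il}\rangle)^2 . \tag{A.6}
$$
Given the other columns, the prior of $W_k$ is uniform on a sphere of dimension $q-k$. Integration by parts on that sphere shows that $(q-k)m_k$ is the posterior mean of the tangential gradient of $H$. This gradient has norm at most $\|\sum_iZ_i\,\partial_{z_k}\log\ell(L_i,z_i)\|\lesssim\varepsilon(q\sum_i\zeta_i^2)^{1/2}$. Together with (A.6), this gives
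$$
\|m\|^2\lesssim\delta,\qquad\|m_k\|^2\lesssim\varepsilon^2\delta . \tag{A.7}
$$

**Step 2: Posterior averages for a new subject.** For $f(L,z)$ with $\|f\|_*\le C$, define functions of a new observation $(L,Z)$ by
$$
\Pi f=\langle f(L,W^{\mathrm T}Z)\rangle,\qquad\dot\Pi f=\langle Tf(L,W^{\mathrm T}Z)\rangle .
$$
Let $c_h(L)=(h!)^{-1/2}\int f\,\mathrm{He}_h\,d\gamma$, where $\mathrm{He}_h(z)$ is the Hermite tensor of order $h$. These tensors are symmetric, and $\sum_h\|c_h\|_*^2=\|f\|_*^2$. We claim that
$$
\begin{aligned}
\|\Pi f\|_*^2&\le\sum_{h\ge0}\|m^{\otimes h}c_h\|_*^2+Cq^{-1},\\
\|\dot\Pi f\|_*^2&\le\sum_{h\ge1}h^2\|(\dot m\otimes m^{\otimes(h-1)})c_h\|_*^2+C\langle T^2\rangle q^{-3/2}.
\end{aligned}\tag{A.8}
$$

Let $(W',T')$ be an independent posterior copy of $(W,T)$, and put $\rho=W^{\mathrm T}W'$. By Mehler's formula, the two left sides equal $\langle\mathcal K(\rho)\rangle$ and $\langle TT'\mathcal K(\rho)\rangle$, where
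$$
\mathcal K(\rho)=\sum_h(c_h,\rho^{\otimes h}c_h)_* .
$$
The function $\mathcal K$ is bounded for $\|\rho\|_{\rm op}\le1$, and its first three derivatives are bounded for $\|\rho\|_{\rm op}\le1/2$. The point $\rho_0=\langle\rho\rangle=m^{\mathrm T}m$ is $O(\delta)$. The Taylor remainders of orders two and three about $\rho_0$ are therefore $O(\|\rho-\rho_0\|^2)$ and $O(\|\rho-\rho_0\|^3)$ on the whole unit ball. By Step 1, $\langle\|\rho-\rho_0\|^s\rangle\lesssim q^{-s/2}$ for $s\le6$. The first inequality follows.

For the second, expand to second order. By the Cauchy–Schwarz inequality, the remainder contributes $O(\langle T^2\rangle q^{-3/2})$. Write $\widetilde W=W-m$, so that
$$
\rho-\rho_0=\widetilde W^{\mathrm T}m+m^{\mathrm T}\widetilde W'+\widetilde W^{\mathrm T}\widetilde W'.
$$
Terms that involve at most one copy average to zero when multiplied by $TT'$. Quadratic terms containing $\widetilde W^{\mathrm T}\widetilde W'$ yield bounded combinations of $m_b^{\mathrm T}\Theta_{ac}\dot m_d$ and $\mathrm{tr}(\Theta_{ac}\Theta_{bd}^{\mathrm T})$, where $a,b,c,d$ are column indices and $\Theta_{ac}=\langle T\widetilde W_a\widetilde W_c^{\mathrm T}\rangle$.

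For $\|D\|=1$, two applications of the Poincaré inequality give
$$
\mathrm{Var}(\widetilde W_a^{\mathrm T}D\widetilde W_c)\lesssim q^{-1}\langle\|D\widetilde W_c\|^2+\|D^{\mathrm T}\widetilde W_a\|^2\rangle\lesssim q^{-2}.
$$
Hence $\|\Theta_{ac}\|^2\lesssim\langle T^2\rangle q^{-2}$. One application gives $\|\dot m\|^2\lesssim\langle T^2\rangle q^{-1}$. These quadratic terms are thus also $O(\langle T^2\rangle q^{-3/2})$. What remains is
$$
\mathcal K'(\rho_0)[\dot m^{\mathrm T}\dot m]+\mathcal K''(\rho_0)[\dot m^{\mathrm T}m,m^{\mathrm T}\dot m]=\partial_s\partial_{s'}\mathcal K\{(m+s\dot m)^{\mathrm T}(m+s'\dot m)\}\big|_{s=s'=0}.
$$
This equals $\sum_h\|\partial_t(m^{\otimes h})c_h\|_*^2$, and the symmetry of $c_h$ completes the proof of (A.8).

**Step 3: A recursion.** The predictive density of subject $j+1$ is $\Pi\ell$, and its score is $s_j=(\Pi\dot\ell+\dot\Pi\ell)/\Pi\ell$. These scores are martingale differences, so $I_n(t)\le n\iota$, where $\iota=\max_{j<n}\mathrm Es_j^2$. After subject $j+1$ is observed, the posterior mean of $z_{j+1,l}$ and its derivative are
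$$
\widehat z_l=\frac{\Pi(z_l\ell)}{\Pi\ell},\qquad\partial_t\widehat z_l=\frac{\Pi(z_l\dot\ell)+\dot\Pi(z_l\ell)}{\Pi\ell}-\widehat z_ls_j . \tag{A.9}
$$
From here on, $z_l$ inside $\Pi$ or $[\cdot]$ denotes the $l$th coordinate of $z$.

By Jensen's inequality and (A.3), $\Pi\ell\ge\exp(-2-\eta\|L\|^2-\eta Z^{\mathrm T}\langle WW^{\mathrm T}\rangle Z)$. On $\mathcal G$, the matrix $\langle WW^{\mathrm T}\rangle$ has trace $k$ and operator norm at most $\|m\|^2+8k/q\lesssim\delta$. Under $\gamma$, the quadratic form therefore exceeds $4k$ with probability at most $e^{-c/\delta}$. Since $\|\Pi\ell\|_*\le C$, a bound of the same form holds under the predictive law. Also, $\widehat z$ is sub-Gaussian. Thus, outside an event of probability $O(n^{-8})$, the event $\mathcal G$ occurs and
$$
1/\Pi\ell\lesssim e^{\eta\|L\|^2},\qquad\|\widehat z\|^2\lesssim\log n .
$$
The variables $s_j$, $\widehat z$, and $\partial_t\widehat z$ have fourth moments $O(n^4)$, so the exceptional event contributes $O(n^{-2})$ to their second moments. Off that event, any ratio $f/\Pi\ell$ contributes at most $C\|f\|_*^2$ to a conditional second moment.

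In the following definitions, expectations are restricted to $\mathcal G$ and maximized over $j<n$:
$$
\begin{gathered}
v_1=\mathrm E\sum_{l\le r}\|\dot m_l\|^2,\qquad v_2=\mathrm E\|\dot m_k\|^2,\\
\varphi_0=\mathrm E\|\Pi\dot\ell\|_*^2,\qquad\varphi_1=\mathrm E\sum_{l\le r}\|\Pi(z_l\dot\ell)\|_*^2,\qquad\varphi_2=\mathrm E\|\Pi(z_k\dot\ell)\|_*^2 .
\end{gathered}
$$
By (A.4), Hermite coefficients may be computed from $\ell^0$, at an expected cost of $O(n^{-2})$ in (A.8). With $\omega=\|[z_k]\|_*$, we obtain
$$
\begin{aligned}
\iota&\lesssim\varphi_0+v_1+(\omega^2+\varepsilon^2\delta)v_2+\varrho,\\
v_1&\lesssim\delta(\varphi_1+v_1+\varepsilon^2v_2+\iota\log n+\varrho),\\
v_2&\lesssim\delta(\varphi_2+v_1+v_2+\iota\log n+\varrho).
\end{aligned}\tag{A.10}
$$
For the first line, apply (A.8) to $f=\ell$. The multiplier of $\|\dot m_k\|^2$ is $O(\omega^2)$ for $h=1$. It is $O(\varepsilon^2\delta)$ for $h=2$, by (A.7) and $[z_iz_k]=O(\varepsilon)$, and it is $O(\delta^2)$ in total for $h\ge3$.

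For the other two lines, (A.6) and exchangeability bound $\mathrm E\|\dot m_l\|^2$ after $j+1$ subjects by $2\delta\,\mathrm E(\partial_t\widehat z_l)^2$, and $\dot m=0$ when $j=0$. Now use (A.9), and apply (A.8) to $f=z_l\ell$. When $l\le r$, the last entry of its coefficient $c_1$ is $[z_lz_k]=O(\varepsilon)$.

All quantities in (A.10) are finite, and $\delta\log n\to0$. Substituting the last two lines into the first and absorbing small terms gives
$$
\iota\lesssim\varphi_0+\delta\varphi_1+(\omega^2+\varepsilon^2\delta)\delta\varphi_2+\varrho. \tag{A.11}
$$

**Step 4: The two paths.** Consider the first line of (A.8) and a fixed $h\le4$. An entry of $c_h$ with $s$ indices equal to $k$ contributes at most a constant times its squared norm times $\delta^{h-s}\|m_k\|^{2s}$. All orders from $h$ onward contribute $O(\delta^h)$ in total. We omit additive $O(\varrho)$ terms from the bounds on $\varphi_0,\varphi_1,\varphi_2$.

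On the second path, (P2) and (A.7) give
$$
\varphi_0\lesssim\varepsilon^2\delta^2,\qquad\varphi_1\lesssim\varepsilon^2\delta,\qquad\varphi_2\lesssim\delta .
$$
Since $\omega\lesssim\varepsilon$, (A.11) yields $\iota\lesssim\varepsilon^2\delta^2+\varrho$.

On the first path, $\omega=0$, so (A.7) and (A.8) give $\|\Pi(z_k\ell)\|_*^2\lesssim\varepsilon^2\delta$. By (A.6) and (A.9), the bound on $m_k$ then improves in expectation to $\mathrm E\|m_k\|^2\lesssim\varepsilon^2\delta^2$. Using (P1) and (A.7), we find
$$
\begin{aligned}
\varphi_0&\lesssim(\varepsilon^2\delta+\delta^2)\,\mathrm E\|m_k\|^2+\delta^4\lesssim\varepsilon^4\delta^3,\\
\varphi_1&\lesssim(\varepsilon^2+\delta)\,\mathrm E\|m_k\|^2+\delta^3\lesssim\varepsilon^4\delta^2,\\
\varphi_2&\lesssim\varepsilon^2\delta .
\end{aligned}
$$
Thus (A.11) yields $\iota\lesssim\varepsilon^4\delta^3+\varrho$. ∎

*Proof of Theorem 1.* The total variation distance between the mixture laws at $0$ and $t$ is at most $\frac12\int_0^tI_n(s)^{1/2}ds$.

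For part 1, use the first path with $q=\min(p/2,\lfloor\varepsilon^{8/3}n^{4/3}\rfloor)$. Then $\varrho\le\varepsilon^4\delta^3$, so $I_n\lesssim\varepsilon^4n^4/q^3$. Take $t=c\,q^{3/2}/(\varepsilon^2n^2)$. The two values of $p^{-1/2}\|\Psi^{(1)}\|$ differ by at least a constant times $q^{3/2}/n^2$. The error in estimating this quantity by $p^{-1/2}\|\widehat\Psi^{(1)}\|$ is at most $d(\widehat\Psi,\Psi)$.

For part 2, use the second path with $q=\min(p/2,\lfloor\varepsilon^2n^{3/2}\rfloor)$. Then $\varrho\le\varepsilon^2\delta^2$, so $I_n\lesssim\varepsilon^2n^3/q^2$. Take $t=c\,q/(\varepsilon n^{3/2})$. The two values of $\beta_1$ differ by at least a constant times $q/n^{3/2}$.

In both cases the target does not depend on $W$. For small $c$, we have $t\le\varepsilon$ and a total variation distance of at most $0.1$. By Le Cam's two-point inequality, under one of the two mixtures any estimator errs by at least half the separation with probability at least $0.45$. A uniform $W$ has all squared row norms below $n^{-1/2}$ with probability tending to one. Removing the remaining $W$ leaves laws in $\mathcal P$ and proves the theorem. ∎

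### A.3 Proof of Theorem 2

We return to the notation of Section 3. Constants now depend on $C_0$, $r$, and $\dim(X)$. Put
$$
Z=(\Sigma^{(2)})^{-1/2}S^{(2)},\qquad V=(\Sigma^{(2)})^{-1/2}\Psi^{(2)},\qquad b=\Psi^{(1)\mathrm T}\beta .
$$
Then $\tau^2=\xi+\beta^{\mathrm T}\Sigma^{(1)}\beta$ and $v=\mathrm{Var}(Y\mid X)=\tau^2+\|b\|^2$. By (A1), $b$ and $\beta$ are bounded.

**Step 1: Moments of the contrasts.** Before selection, $(U^*,\epsilon^*)$ and $(Y^\circ,U^\circ,\epsilon^\circ)$ are centered normal vectors whose covariance eigenvalues are bounded away from zero and infinity. By (A2), conditioning on completeness multiplies the density of a group by a factor bounded in the same way. In a complete group, every linear combination of either vector with a unit coefficient vector therefore has second moment bounded below and fourth moment bounded above. The same is true of $Z^*$.

Write $\mathrm E_c$ for expectation in a complete group. In batches 1, 3, 4, and 5, we condition on which groups are complete. With probability tending to one, each batch has at least $cn$ such groups.

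**Step 2: The column space.** The matrix defining $\Phi$ is $\mathbf U\Psi^{(1)\mathrm T}+\mathbf E$, where $\mathbf U$ and $\mathbf E$ have rows $U^*$ and $\epsilon^{(1)*}$. By Step 1, the smallest singular value of $\mathbf U$ is at least $cn^{1/2}$ with probability tending to one. The matrix $\mathbf E$ is a matrix with orthonormal rows times the full $n\times(p/2)$ normal error matrix, so $\|\mathbf E\|_{\rm op}=O_p(p^{1/2})$.

The $(r+1)$th singular value of the data matrix is at most $\|\mathbf E\|_{\rm op}$. Hence $\|\mathbf U\Psi^{(1)\mathrm T}(I-\Phi\Phi^{\mathrm T})\|_{\rm op}\le2\|\mathbf E\|_{\rm op}$, and
$$
\|(I-\Phi\Phi^{\mathrm T})\Psi^{(1)}\|=O_p\{(p/n)^{1/2}\}. \tag{A.12}
$$
In particular, $\Lambda$ and $\Lambda^{-1}$ are bounded with probability tending to one. We condition on batch 1 from now on. The contrasts of $F$ and of $\Lambda U$ differ by $O(p^{-1/2})$ in $L_4$.

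**Step 3: The identities.** Given $(X,Y,Z)$, the vector $U$ is normal with covariance $G=(I+V^{\mathrm T}V+bb^{\mathrm T}/\tau^2)^{-1}$. Its mean is $GV^{\mathrm T}Z$ plus a linear function of $(X,Y)$. Under MAR, selection does not change this conditional law. In a complete group, $U^*$ is therefore $GV^{\mathrm T}Z^*$ plus an independent $N(0,G)$ error.

Define
$$
K=\mathrm E_cZ^*Z^{*\mathrm T},\qquad w=\mathrm E_c(Z^*U^{*\mathrm T})\Lambda^{\mathrm T}=KVG\Lambda^{\mathrm T},\qquad\Xi=w^{\mathrm T}V .
$$
Before selection, $\mathrm EZ^\circ Z^{\circ\mathrm T}=I+VV^{\mathrm T}$ and $\mathrm EZ^\circ Y^\circ=Vb$. The population moments are thus
$$
\begin{gathered}
J_0=\Lambda\mathrm E_c(U^*U^{*\mathrm T})\Lambda^{\mathrm T}=(\Lambda+\Xi)G\Lambda^{\mathrm T},\qquad J_1=w^{\mathrm T}w=w^{\mathrm T}KVG\Lambda^{\mathrm T},\\
J_2=\Xi\Xi^{\mathrm T},\qquad J_3=w^{\mathrm T}KV\Xi^{\mathrm T},\qquad h=\Xi b .
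\end{gathered}
$$
By (A3), (A4), and Step 1, the matrices $J_1$ and $\Xi=\Lambda GV^{\mathrm T}KV$ are bounded and have bounded inverses. We obtain $J_0J_1^{-1}J_3=(\Lambda+\Xi)\Xi^{\mathrm T}$, so $\Delta=\Lambda\Xi^{\mathrm T}$. Also, $h^{\mathrm T}J_2^{-1}h=\|b\|^2$. This proves (3.1) and shows that its right sides are uniformly locally Lipschitz in the moments.

**Step 4: Errors of the moments.** Let $R=\Sigma^{(2)}\widehat D^{-1}$, so that $\widehat Z=R^{1/2}Z$. By (A4), each $R_{jj}^{-1}$ is $1+O(n^{-1/2})$ times a normalized chi-squared variable whose degrees of freedom are of order $n$. The event $\|R\|_{\rm op}\le2$ has probability tending to one. Restricted to this event, $\mathrm E\|(R-I)x\|^2\lesssim\|x\|^2/n$ for every fixed $x$.

Given batch 2, the mean of $\widehat J_3$ is
$$
w^{\mathrm T}RK\{R(I+VV^{\mathrm T})R-R\}w+O(p^{-1/2}).
$$
Replace the factors $R$ by $I$ one at a time, from right to left. Each replacement applies $R-I$ to fixed bounded vectors, so this mean is $J_3+O_p(n^{-1/2})$. The same argument applies to $\widehat J_1$, $\widehat J_2$, and $\widehat h$.

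For the conditional variances, let $x$ be a random vector with bounded mean and $\mathrm{Cov}(x)\preceq sI$, where $s\ge1/n$. Let $\widehat A$ be one of $\widehat\Omega-I$, $\widehat K$, and $\widehat w_1^{\mathrm T}$, and suppose it is independent of $x$. The fourth-moment bounds give, for every unit vector $y$,
$$
\mathrm{Var}(y^{\mathrm T}\widehat Ax)\lesssim s+\mathrm E\|x\|^2/n\lesssim sp/n .
$$
The vector $\widehat u$ and the columns of $\widehat w_2$ have $s=O(1/n)$. Iterating this bound gives
$$
\widehat J_l-J_l=O_p\{n^{-1/2}(p/n)^{l/2}\}\quad(l=1,2,3),\qquad\widehat h-h=O_p(p^{1/2}/n).
$$
The averages $\widehat J_0$ and $\widehat v$ have errors $O_p(n^{-1/2})$.

By Step 3, $\widehat\tau^2-\tau^2=O_p(p/n^{3/2})$ and $\widehat\Lambda-(\Lambda\Lambda^{\mathrm T})^{1/2}=O_p(p^{3/2}/n^2)$ in the stated ranges of $p$. The matrix $(\Lambda\Lambda^{\mathrm T})^{1/2}$ equals $\Lambda O$ for an orthogonal $O$. Together with (A.12) and $\|\Psi^{(2)}\|\le C_0$, this proves part 1.

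**Step 5: The coefficients.** Let $\theta_j=\sigma_j^2\beta_j/\tau^2$ and $s_j^2=\sigma_j^2-\tau^2\theta_j^2$. Given $(X,Y,U,Z)$, the error $\epsilon_j$ is normal with mean $\theta_j\{Y-\mathrm E(Y\mid X,U)\}$ and variance $s_j^2$. Under MAR, in a complete group,
$$
S_j^\circ=\theta_jY^\circ+(\psi_j-\theta_jb)^{\mathrm T}U^\circ+e_j,
$$
where $e_j\sim N(0,s_j^2)$ is independent of the regressors.

By Steps 1 and 2, the second-moment matrix of $(Y^\circ,\Lambda U^\circ)$ is well conditioned. Replacing $\Lambda U^\circ$ by $F^\circ$ changes the relevant moments by $O(p^{-1/2})$. Thus $\widehat\theta_j$ and $\widehat s_j^2$ have errors $O_p(n^{-1/2})$. Finally, $\beta_j=\tau^2\theta_j/(s_j^2+\tau^2\theta_j^2)$, and the denominator is $\sigma_j^2\ge C_0^{-1}$. This proves part 2.

**Step 6: A known mechanism.** Outside batch 1, retain each complete case independently with probability $1/(C_0\pi)$. Every subject is then retained with probability $1/C_0$, independently of its data. Over groups of retained subjects, the average of $F^\circ F^{\circ\mathrm T}$ estimates $\Lambda\Lambda^{\mathrm T}$, and the residual mean square of $Y^\circ$ on $F^\circ$ estimates $\tau^2$. Both errors are $O_p(n^{-1/2}+p^{-1/2})$. These estimators replace those of Step 4. Steps 1, 2, and 5 require only $p\ge n$, so the last assertion follows. ∎
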